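# Detection thresholds for edge-sampling Universal Inference on networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a network has communities, or only unequal degrees, is a basic model selection problem. Yanchenko, Williams and Martin (2026) split the edges at random, fit a block model to one part, and compare it on the other part with the best Chung–Lu fit. We determine how much this test can gain from a different estimator, a different fixed splitting probability, or more splits. Take $n$ nodes, two symmetric communities and average degree $1\ll d\ll\sqrt n$, and scale the signal-to-noise ratio so that the Kesten–Stigum detection threshold equals 1. With $e^{o(n)}$ splits, the best version of the test has a sharp threshold at an explicit constant, about 5.9. Unlimited splitting lowers the threshold to about 3.9 and no further. Fits that reproduce the training degrees, such as the degree-corrected and popularity-adjusted fits of the original method, have vanishing power below about 8.9 with $e^{o(n)}$ splits. For block model fits, both impossibility results for $e^{o(n)}$ splits extend to $d=o(n/\log n)$. The sharp thresholds follow from exact growth rates, which we prove for degree-balanced latent variable models whose free energy has a limit.

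## 1 Introduction

Before interpreting the communities found in a network, an analyst should ask whether the degrees alone could explain them. This amounts to testing

$$H_0:\text{Chung–Lu model}\quad\text{vs.}\quad H_1:\text{block model}.$$

Yanchenko, Williams and Martin (2026), henceforth YWM, treat this and similar problems by Universal Inference (Wasserman et al., 2020). Each edge goes to a test network with probability $\gamma$ and otherwise to a training network. The resulting split likelihood ratio is averaged over many splits. Their growth theorems keep the contrast between communities fixed and take the average degree much larger than $\sqrt n\log n$, so the signal is very strong. They leave open how to choose $\gamma$, and they note that splitting may cost power. How weak a community structure can the method find? Would a better estimator, a better $\gamma$ or more splits make it as sensitive as any other test?

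The benchmark is well understood. For two symmetric communities and an Erdős–Rényi null, detection becomes possible at the Kesten–Stigum threshold $\lambda=1$, where $\lambda$ is the signal-to-noise ratio (Decelle et al., 2011; Mossel et al., 2015; Banerjee, 2018). It is also known that Universal Inference is conservative. Dunn et al. (2023) quantify this for Gaussian means, including averages over splits. Tse and Davison (2022) and Strieder and Drton (2022) study nuisance parameters and the splitting ratio in Gaussian and regular parametric models; see also Takatsu (2025). These are the closest earlier results. They concern independent splits and regular estimators, whereas a block model has $n$ latent labels whose estimation undergoes a phase transition. We know of no earlier detection threshold for Universal Inference on networks.

We find such thresholds, optimized over all estimators. When the average degree diverges and is $o(\sqrt n)$, the best growth rate per node of a single split is

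$$\gamma\lambda\,F'\big((1-\gamma)\lambda\big)-\tfrac12$$

wherever the limiting free energy $F$ of the alternative is differentiable. The first term measures how well the training edges predict the test edges. The second is the cost of fitting $n$ degree parameters under the null. Beating this rate requires exponentially many splits, and with unlimited splits the supremum of the attainable rates is $F(\lambda)-\frac12\log2$. For two communities, the resulting thresholds are about 5.9 and 3.9 times the Kesten–Stigum threshold. No improvement in community detection algorithms can close these gaps.

Section 2 gives background and Section 3 defines the class of tests. Section 4 states the results, Section 5 evaluates them for two communities, and Section 6 concludes. Proofs are in the Supplemental Materials.

## 2 Background

### 2.1 Notation

Networks are simple and undirected, with $n$ nodes and $N=\binom n2$ node pairs $e=\{i,j\}$. A network $G$ has $|G|$ edges and degrees $D_i(G)$. For arrays indexed by pairs, $\langle u,v\rangle=\sum_eu_ev_e$ and $\|v\|^2=\langle v,v\rangle$. We write $\zeta$ for a standard normal variable and $[x]_L=\max(-L,\min(x,L))$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$, for some $c>0$ and all large $n$.

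### 2.2 Random graph models

Given a matrix $P$, the edges $A_e\sim\mathsf{Bernoulli}(P_e)$ are independent. The Erdős–Rényi (ER) model has constant $P$. The Chung–Lu (CL) model has $P_{ij}=\psi_i\psi_j$ with $\psi\in[0,1]^n$ (Chung and Lu, 2002).

Under the alternative, the nodes carry i.i.d. latent labels $\sigma_i$, and

$$P_{ij}=p(1+\theta H_{ij}),\qquad H_{ij}=H(\sigma_i,\sigma_j),\qquad d=np,\qquad \lambda=d\theta^2. \tag{1}$$

The kernel $H$ is bounded and symmetric, with $\mathbb E(H_{12}\mid\sigma_1)=0$ and $\mathbb EH_{12}^2=1$. Thus the expected degree does not depend on the label. Uniform labels $\sigma_i=\pm1$ with $H_{ij}=\sigma_i\sigma_j$ give the symmetric two-community block model.

Thinning the edges changes $\lambda$ but not $\theta$. For $s>0$, let $Q_s$ be the law of the network when $p$ in (1) is replaced by $p_s=sp/\lambda$ and the labels are integrated out. Let $\Lambda_s$ be its density with respect to $\mathrm{ER}(p_s)$. The *free energy* is

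$$F(s)=\lim_{n\to\infty}n^{-1}\,\mathbb E_{Q_s}\log\Lambda_s. \tag{2}$$

### 2.3 Universal Inference

Universal Inference fits the alternative on training data and evaluates that fit on test data. It then divides by the largest likelihood that the null gives to the test data. For independent splits the ratio is an e-value, meaning that its null expectation is at most one. Rejecting when an e-value exceeds $1/\alpha$ gives a test of level $\alpha$. Like YWM, we work with the Poisson likelihood $\mathcal L(P\mid G)=\prod_ee^{-P_e}P_e^{G_e}$.

## 3 Methodology

### 3.1 Procedure

We keep the procedure of YWM but leave its estimator free.

**Step 1: Split.** Send each edge of $A$ independently to $Z$ with probability $\gamma$, and put $Y=A-Z$.

**Step 2: Predict.** Choose a nonnegative symmetric matrix $R=R(Y,\omega)$, where $\omega$ is independent randomness. We call this map a *rule*. It may take unlimited computing time, and it may know $p$, $\theta$, $H$ and the label distribution.

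**Step 3: Compare.** Compute

$$E=\frac{\mathcal L(R\mid Z)}{\sup_{P\text{ in the null}}\mathcal L(P\mid Z)}.$$

**Step 4: Average.** Let $\bar E_M$ be the mean of $M$ independent repetitions of Steps 1–3 on the same $A$, and let $\bar E_\infty=\mathbb E(E\mid A)$. Reject if $\bar E_M>1/\alpha$.

YWM take $R$ to be a fitted block model multiplied by $\kappa=\gamma/(1-\gamma)$, with $M=100$ by default.

### 3.2 Example: degree-matching rules

Call a rule *degree-matching* if, for a fixed constant $C$, it always satisfies

$$\sum_i\Big|\sum_{j\ne i}R_{ij}-\kappa D_i(Y)\Big|\le Cn. \tag{3}$$

Let $c_i\in\{1,\dots,K\}$ be labels estimated from $Y$ by any method, with $K$ fixed. Let $D_{il}$ count the $Y$-neighbors of $i$ with label $l$, and put $O_{kl}=\sum_{c_i=k}D_{il}$ and $O_k=\sum_lO_{kl}$. With $0/0=0$, the degree-corrected fit (Karrer and Newman, 2011) and the popularity-adjusted fit (Sengupta and Chen, 2018) give

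$$R_{ij}=\kappa\frac{D_i(Y)D_j(Y)O_{c_ic_j}}{O_{c_i}O_{c_j}}\qquad\text{and}\qquad R_{ij}=\kappa\frac{D_{ic_j}D_{jc_i}}{O_{c_ic_j}}.$$

Both matrices have row sums $\kappa D_i(Y)$ and trace at most $\kappa Kn$, so both satisfy (3). Their rank is at most $K^2$ and their entries are at most $\kappa n$.

## 4 Theoretical results

Unless stated otherwise, $A$ is drawn from (1). We use the following assumptions.

**A1.** The kernel $H$, the label distribution, $\lambda>0$ and $\gamma\in(0,1)$ are fixed, $d\to\infty$, and the limit (2) exists for every $s>0$.

**A2.** $d=o(\sqrt n)$.

**A3.** $d=o(n/\log n)$ and, for a fixed $k$, the rule returns matrices of rank at most $k$ with entries at most $n^k$.

Assumption A2 places no restriction on the rule. Assumption A3 is an alternative to it that covers block model fits in denser networks. For two communities the limit (2) is known to exist (Section 5). Lemma 3 shows that $F$ is convex and that its right derivative, written $F'$, lies in $[0,\frac14]$.

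Put $\tau=\frac12$ for the CL null and $\tau=0$ for the ER null, and define

$$\Gamma=\gamma\lambda F'\big((1-\gamma)\lambda\big)-\tau.$$

**Theorem 1.** *Assume A1.*

*(a) Under A2 or A3, for each $\eta>0$ there is $c>0$ such that, for large $n$, every rule and every $M$,*

$$\mathbb P\{\log\bar E_M>n(\Gamma+\eta)\}\le Me^{-cn}.$$

*(b) Under A2, if $F$ is differentiable at $(1-\gamma)\lambda$, the rule $R_e=\gamma\,\mathbb E(P_e\mid Y)$ satisfies $n^{-1}\log E\to\Gamma$ in probability.*

The proof of (a) compares a rule with the likelihood ratio. A rule that predicted too well could be used to bet on a small batch of additional edges. Multiplying that bet by the likelihood ratio of $Y$ would beat the likelihood ratio of the enlarged network, which is exponentially unlikely.

The fits of Section 3.2 pay a further price, because they copy the noise in the training degrees into their predictions.

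**Theorem 2.** *Under A1 and either A2 or A3, the bound in Theorem 1(a) holds for degree-matching rules with $\Gamma-\kappa/2$ in place of $\Gamma$.*

When $M$ is exponentially large, rare splits can dominate the average. The next theorem gives the exact limit of this effect.

**Theorem 3.** *Assume A1 and A2, and take the CL null.*

*(a) For every rule, every sequence $M\le\infty$ and every $\eta>0$,*

$$\mathbb P\{\log\bar E_M>n(F(\lambda)-\tfrac12\log2+\eta)\}\to0.$$

*(b) For every $\eta>0$ and all sufficiently small fixed $\gamma$, there is a rule with*

$$\liminf_n\ \mathbb P\{\log\bar E_\infty>n(F(\lambda)-\tfrac12\log2-\eta)\}\ge1-\eta.$$

The upper bounds hold whether or not $E$ is an e-value. The two rules that attain them have entries at most $2\gamma p$ for large $n$. Under A2 they can therefore be made exactly valid without changing their rates.

**Proposition 1.** *If $p\le\frac18$ and a rule has entries in $[0,2\gamma p]$, then $e^{-2d^2}E$ is an e-value for the entire null model, CL or ER.*

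To turn rates into thresholds, define, with $\inf\emptyset=\infty$,

$$\lambda_0=\inf\{s:F(s)>0\},\qquad \lambda_{\rm all}=\inf\{s:F(s)>\tfrac12\log2\},\qquad \lambda_{\rm split}=\inf_{s:F'(s)>0}\Big\{s+\frac1{2F'(s)}\Big\},$$

$$\lambda_{\rm deg}=\inf\big\{x:\ \gamma(1-\gamma)xF'((1-\gamma)x)\ge\tfrac12\text{ for some }\gamma\in(0,1)\big\}.$$

**Corollary 1.** *Assume A1 and A2, take the CL null, and fix $\alpha\in(0,1)$.*

*(i) Let $\log M=o(n)$. If $\lambda<\lambda_{\rm split}$, the power tends to 0 for every $\gamma$ and every rule. If $\lambda>\lambda_{\rm split}$, it tends to 1 for some $\gamma$ and some rule.*

*(ii) Let $\log M=o(n)$. If $\lambda<\lambda_{\rm deg}$, the power tends to 0 for every $\gamma$ and every degree-matching rule.*

*(iii) If $\lambda<\lambda_{\rm all}$, the power tends to 0 for every $\gamma$, every rule and every $M\le\infty$. If $\lambda>\lambda_{\rm all}$, the asymptotic power with $M=\infty$ can be made arbitrarily close to 1.*

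*The positive claims also hold after the correction in Proposition 1. The negative claims in (i) and (ii) also hold with A3 in place of A2.*

The corollary follows by reading off the signs of the rates. For the positive part of (i), choose $s$ with $s+1/(2F'(s))<\lambda$ and increase it slightly to a point of differentiability. Then take $\gamma=1-s/\lambda$ and use $\bar E_M\ge E/M$. For (iii), note that $F(0+)=0$, so $F$ is strictly increasing wherever it is positive.

Since $F'\le\frac14$, every kernel satisfies

$$\lambda_{\rm all}\ge\lambda_0+2\log2,\qquad\lambda_{\rm split}\ge\lambda_0+2,\qquad\lambda_{\rm deg}\ge8.$$

The proof of Theorem 3(a) also applies to alternatives that are far from weak.

**Corollary 2.** *Let $d\to\infty$ under A2, and let $A$ be an $\mathrm{ER}(p)$ network with a clique added on at most $\sqrt{n/(2\log n)}$ prescribed nodes. Against the CL null, the power tends to 0 for every fixed $\gamma$, every rule and every $M\le\infty$.*

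Finally, we check that the gaps above $\lambda_0$ come from the method and not from the size of the null hypothesis.

**Proposition 2.** *Under A1 and A2, if $\lambda>\lambda_0$, some test has power tending to 1 and type I error tending to 0 uniformly over the CL model.*

## 5 Numerical evaluation

### 5.1 Two communities

For two symmetric communities with $d\to\infty$ and $p\to0$, Deshpande et al. (2017, Theorem 1.1 and Lemma 3.3 of the arXiv version) prove that the mutual information under $Q_s$ satisfies

$$\frac1nI(\sigma;G)\to\min_{x\ge0}\Big\{\frac s4+\frac{x^2}{4s}+\frac x2-\mathbb E\log\cosh(x+\sqrt x\,\zeta)\Big\}.$$

The minimizer is $x=sq(s)$, where $q(s)$ is the largest root of $q=\mathbb E\tanh^2(sq+\sqrt{sq}\,\zeta)$. It is positive exactly when $s>1$. Since $\mathbb E_{Q_s}\log\Lambda_s=ns/4-I(\sigma;G)+o(n)$, the limit (2) exists and $F'=q^2/4$. In particular,

$$\lambda_0=1,\qquad\lambda_{\rm split}=\min_{s>1}\{s+2/q(s)^2\}.$$

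The decimals below are rounded evaluations of these one-dimensional formulas. No proof depends on them.

| Test of the CL null | Threshold | Status | $\gamma$ at the threshold |
|---|---|---|---|
| Unrestricted | $1$ | sharp | not applicable |
| Any rule, unlimited splits | $\approx3.9$ | sharp | $\gamma\downarrow0$ |
| Any rule, $e^{o(n)}$ splits | $\approx5.9$ | sharp | $\approx0.50$ |
| Degree-matching rule, $e^{o(n)}$ splits | $\approx8.9$ | lower bound | $\approx0.44$ |

### 5.2 Hyper-parameter selection

For the ER null and two communities, $\Gamma>0$ exactly when $(1-\gamma)\lambda>1$. A small $\gamma$ then brings the best rule arbitrarily close to the Kesten–Stigum threshold. For the CL null, the test network must earn back $n/2$ before it yields any evidence, and this pushes $\gamma$ towards one half.

This agrees with the simulations of YWM, where the best of the values tried was $\gamma=0.1$ against ER and $\gamma=0.4$ against CL. In their first CL experiment, power starts to rise at $d\approx45$ and $d\theta^2\approx11$, taking $\theta$ to be the second eigenvalue of the block transition matrix. That design has unequal blocks and degrees, so the comparison is only informal.

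## 6 Conclusion

For degree-balanced alternatives with $1\ll d\ll\sqrt n$, we found exactly how far edge-sampling Universal Inference can be improved through its estimator, its fixed splitting probability and its number of splits. Against the CL null, every such version stays a constant away from the threshold $\lambda_0$ that another test attains. The test in Proposition 2 uses the same split and essentially the same predictor, so the obstacle is the maximized null likelihood.

We have not shown that a degree-matching rule attains $\lambda_{\rm deg}$. The rules attaining the other two thresholds use the parameters of the alternative, and we make no claim about their running time. Bounded degrees and nulls with several communities remain open.

# Supplemental Materials

Constants may depend on fixed parameters and tolerances. They do not depend on $n$, and they depend on the rule only through the constants in A3 and (3). Throughout, $n$ is large, $d\to\infty$ and $p\to0$.

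## S1 Preliminaries

Put $r=\gamma p$, $\delta=(n-1)r$ and $u_e=R_e/r-1\ge-1$. Dividing both likelihoods in $E$ by that of the constant matrix $r$ gives

$$E=Be^{-T},\qquad B=\prod_e(1+u_e)^{Z_e}e^{-ru_e},\qquad T=\log\frac{\sup_{\rm null}\mathcal L(P\mid Z)}{\mathcal L(r\mid Z)}\ge0.$$

Let $\bar Y_e=(1-\gamma)P_e$ and $c_e=\gamma P_e/(1-\bar Y_e)\le P_e$. Given $Y$ and $P$, the $Z_e$ are independent Bernoulli variables with means

$$c_e(1-Y_e)=\gamma P_e-c_e(Y_e-\bar Y_e). \tag{4}$$

Under (1), $Y\sim Q_{(1-\gamma)\lambda}$ and $Z\sim Q_{\gamma\lambda}$. Each degree under $Q_s$ is exactly $\mathsf{Binomial}(n-1,p_s)$, because $\mathbb E(H_{12}\mid\sigma_1)=0$.

Put $H_{i+}=\sum_{j\ne i}H_{ij}$, so that $\mathbb EH_{i+}^2=n-1$. Changing one label changes $\sum_i|H_{i+}|$ by $O(n)$. By McDiarmid's inequality, for every $\eta>0$,

$$\textstyle\sum_i|H_{i+}|\le\eta n^2\quad\text{w.o.p.} \tag{5}$$

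**Lemma 1.** *Let $G\sim Q_s$, and suppose that toggling one pair changes $f(G)$ by at most $C/\sqrt d$. Then $|f-\mathbb Ef|\le\eta n$ w.o.p. for every $\eta>0$.*

*Proof.* Given $\sigma$, reveal the pairs one at a time. The Doob martingale has increments $O(d^{-1/2})$ and total conditional variance $O(Np/d)=O(n)$. Freedman's inequality concentrates $f$ around $\mathbb E(f\mid\sigma)$.

Under the natural coupling, changing one label toggles $O(np\theta)=O(\sqrt d)$ pairs in expectation. It therefore changes $\mathbb E(f\mid\sigma)$ by $O(1)$, and McDiarmid's inequality finishes the proof. ∎

The lemma applies to $|G|/\sqrt d$, so $|G|\le2Np_s$ w.o.p. It also applies to $\log\Lambda_s$, since a toggle multiplies the likelihood ratio for every label vector by $e^{O(\theta)}$. Hence

$$|\log\Lambda_s(G)-nF(s)|\le\eta n\quad\text{w.o.p.} \tag{6}$$

## S2 The null fit

Yan et al. (2014) observed that fitting degree parameters gains about $n/2$ in log-likelihood when degrees are large. We need bounds that hold for every network. Define

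$$\xi_i=\frac{D_i(Z)-\delta}{\sqrt\delta},\qquad \ell(x)=x\log\frac x\delta-x+\delta,\qquad\varphi_\varepsilon(x)=-\log(\varepsilon+e^{-x^2/2}).$$

The function $\varphi_\varepsilon$ and its first three derivatives are bounded, and $\varphi_\varepsilon(x)\le\min\{x^2/2,\log(1/\varepsilon)\}$.

**Lemma 2.** *Take the CL null.*

*(a) For each $\varepsilon\in(0,1)$ there is a finite set $\mathcal T\subset\mathbb R$ such that, for large $n$ and every network $Z$,*

$$T\ge\min_{t\in\mathcal T}\sum_i\varphi_\varepsilon(\xi_i-t)-\varepsilon n.$$

*(b) For every $Z$, $\ T\le\sum_i\ell(D_i(Z))+\sqrt{|Z|}+1$.*

*(c) Under (1), $T\ge(\frac12-\eta)n$ w.o.p. for every $\eta>0$, and $T/n\to\frac12$ in probability.*

*Proof.* (a) Choose $L$ with $L^2/8\ge\log(1/\varepsilon)$. Let $b_i=[\xi_i]_L$, with average $\bar b$, and let $a_i=b_i-\bar b/2$. The choice $\psi_i=\sqrt r(1+a_i/\sqrt\delta)\in[0,1]$ gives

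$$T\ge\sum_i(\delta+\sqrt\delta\,\xi_i)\log\Big(1+\frac{a_i}{\sqrt\delta}\Big)-\sqrt\delta\sum_ia_i-\frac{(\sum_ia_i)^2}{2(n-1)}.$$

When $\xi_i\ne b_i$, the difference $\xi_i-b_i$ has the sign of $a_i$. Replacing $\xi_i$ by $b_i$ therefore only lowers the right side. Expanding the logarithm, and setting $t=(1-2^{-1/2})\bar b$,

$$T\ge\sum_i\Big(a_ib_i-\frac{a_i^2}2\Big)-\frac{n\bar b^2}8-o(n)=\frac12\sum_ib_i^2-\frac{n\bar b^2}4-o(n)=\frac12\sum_i(b_i-t)^2-o(n).$$

Since $|t|\le L/2$, either $b_i=\xi_i$ or $|b_i-t|\ge L/2$. In both cases $(b_i-t)^2/2\ge\varphi_\varepsilon(\xi_i-t)$. Now round $t$ to a fine fixed grid, using that $\varphi_\varepsilon$ is Lipschitz.

(b) The case $Z=0$ is immediate, so let $m=|Z|>0$ and $\Psi=\sum_i\psi_i$. We have

$$\sum_{i<j}\psi_i\psi_j\ge\frac{\Psi^2-\Psi}2,\qquad\sum_iD_i\log\frac{\psi_i}\Psi\le\sum_iD_i\log\frac{D_i}{2m}.$$

The function $2m\log\Psi-\Psi^2/2$ is 1-strongly concave, with its maximum at $\sqrt{2m}$. The null log-likelihood is therefore at most $\sum_iD_i\log D_i-m\log(2m)-m+\sqrt m+1$. Subtracting $m\log r-Nr$ gives

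$$T\le\sum_iD_i\log\frac{D_i}\delta+m\log\frac{\delta^2}{2mr}-m+Nr+\sqrt m+1.$$

By $\log x\le x-1$, the second term is at most $Nr-m$. Since $2Nr=n\delta$, this proves (b).

(c) Apply Lemma 1 to each sum in (a). As $\varphi_\varepsilon$ increases with $|x|$,

$$\mathbb E\varphi_\varepsilon(\xi_1-t)\to\mathbb E\varphi_\varepsilon(\zeta-t)\ge\mathbb E\varphi_\varepsilon(\zeta),$$

and the last quantity tends to $\frac12$ as $\varepsilon\downarrow0$. This gives the lower bound.

Next, $\ell(\delta+\sqrt\delta x)$ is at most $x^2$ and converges to $x^2/2$ locally uniformly. Part (b) thus gives

$$\mathbb ET\le\tfrac n2\,\mathbb E\xi_1^2+o(n) \tag{7}$$

for any exchangeable law of $Z$ with $\mathbb E\xi_1^4=O(1)$. Under (1) the right side is $n/2+o(n)$. Together with $T\ge0$ and the lower bound, this proves convergence. ∎

For the ER null, $0\le T\le(|Z|-Nr)^2/(Nr)$. The $Z_e$ are uncorrelated under (1), so $\mathbb ET\le1$.

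## S3 How well edges can be predicted

Relations between the slope of the free energy and estimation error go back to Guo et al. (2005). Deshpande et al. (2017) and Mossel et al. (2024) give versions for networks. We need one with exponential tails for an arbitrary predictor.

**Lemma 3.** *Under A1, $F$ is convex and $0\le F'\le\frac14$. Let $G\sim Q_s$ and $\rho=2\sqrt{F'(s)}$.*

*(a) For every $\eta>0$ and every $v=v(G,\omega)\in\mathbb R^N$, we have $\langle v,H\rangle\le(\rho+\eta)\sqrt N\|v\|$ w.o.p., with constants that do not depend on $v$.*

*(b) If $F$ is differentiable at $s$, then $V_e=\mathbb E(H_e\mid G)$ satisfies $\mathbb EV_e^2\to\rho^2$.*

*Proof.* Thinning cannot increase Kullback–Leibler divergence, so $F$ is nondecreasing. Fix $h>0$ and define $\rho_h\ge0$ by $\rho_h^2=4\{F(s+h)-F(s)\}/h$. We first prove (a) with $\rho_h$ in place of $\rho$.

Normalize $\|v\|^2=N$. Entries with $|v_e|>L$ contribute at most $\|H\|_\infty N/L$ to $\langle v,H\rangle$. It therefore suffices to fix $a>\rho_h$ and $L$, and to show that $\langle v,H\rangle<aN$ w.o.p. whenever $|v_e|\le L$ and $\|v\|^2\le N$.

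Realize $G$ as a thinning of $G'\sim Q_{s+h}$, and put $W=G'-G$ and $w=p_h/(1-p_s)$. Given $(G,\sigma)$, the $W_e$ with $G_e=0$ are independent with means

$$w\{1+\theta H_e+O(p\theta)\}. \tag{8}$$

If $G'$ is instead $\mathrm{ER}(p_{s+h})$, these means equal $w$. Define the positive variable

$$B'=\prod_{e:G_e=0}\Big(1+a\theta v_e\frac{W_e-w}{1-w}\Big).$$

Then $\Lambda_s(G)B'$ has mean 1 under ER. Hence $\Lambda_s(G)B'/\Lambda_{s+h}(G')$ has mean 1 under the alternative. Markov's inequality and (6) give, for any $\eta'>0$,

$$\log B'\le n(h\rho_h^2/4+\eta')\quad\text{w.o.p.} \tag{9}$$

Given $(G,\sigma,\omega)$, $\log B'$ is a sum of independent terms of size $O(\theta)$ with total variance $O(n)$. When $|G|\le2Np_s$, a Taylor expansion using (8) shows that its mean is

$$w\theta^2\{a\langle v,H\rangle-a^2\|v\|^2/2\}+o(n).$$

Now $Nw\theta^2\sim hn/2$, so on the event $\langle v,H\rangle\ge aN$ this mean is at least $nha^2/4-o(n)$. For small $\eta'$, Bernstein's inequality shows that (9) then fails with conditional probability at least $\frac12$. The event therefore has exponentially small probability, as required.

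Taking $v=V$ and using $\mathbb E\langle V,H\rangle=\mathbb E\|V\|^2$ gives

$$\limsup_n\mathbb EV_e^2\le4\{F(s+h)-F(s)\}/h. \tag{10}$$

For a reverse inequality, let $h<s$ and thin $G$ to $G''\sim Q_{s-h}$. Reveal $G''$, and then reveal $G-G''$ pair by pair. Let $\mathcal F_e$ be the information available just before pair $e$. The chain rule for divergence and (8), now with $w=p_h/(1-p_{s-h})$, give

$$n\{F(s)-F(s-h)\}\le\frac{w\theta^2}2\sum_e\mathbb E\big[\mathbb E(H_e\mid\mathcal F_e)^2\big]+o(n).$$

The thinning is independent of $\sigma$ given $G$, so $\mathbb E(H_e\mid\mathcal F_e)=\mathbb E(V_e\mid\mathcal F_e)$. By Jensen's inequality,

$$4\{F(s)-F(s-h)\}/h\le\liminf_n\mathbb EV_e^2\le1. \tag{11}$$

By (10) and (11), every left difference quotient at $s$ is at most every right one. So $F$ is convex, and (11) bounds its slope by $\frac14$. Letting $h\downarrow0$ proves (a) and (b). ∎

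## S4 Proofs of Theorem 1(a) and Theorem 2

By a union bound it suffices to take $M=1$. Lemma 2(c), or $T\ge0$ for the ER null, then reduces both claims to upper bounds on $\log B$. Put $s=(1-\gamma)\lambda$ and $\rho=2\sqrt{F'(s)}$.

Fix $t\in(0,\frac14)$ and define, for $u\ge-1$,

$$g(u)=\frac{(1+u)^t-1}t\ge-\frac1t,\qquad w(u)=u-g(u)\ge0.$$

Near 0 we have $g(u)\sim u$ and $w(u)\sim(1-t)u^2/2$. The function $w$ is positive elsewhere, and $w(u)\sim u$ at infinity. So for a small enough $\varepsilon>0$,

$$w\ge(1-2t)g^2/2\ \text{ if }|u|\le\varepsilon,\qquad|u|+|g|\le Cw\ \text{ if }|u|>\varepsilon. \tag{12}$$

In particular, $|g|\le C(1+w)$ and $\min(g^2,|g|)\le Cw$ everywhere. Write $g_e=g(u_e)$ and $w_e=w(u_e)$.

**Step 1: Integrating out $Z$.** By (4) and $1+x\le e^x$,

$$\frac1t\log\mathbb E(B^t\mid Y,\sigma,\omega)\le r\theta\langle H,g\rangle-r\sum_ew_e+S,\qquad S=-\sum_ec_e(Y_e-\bar Y_e)g_e.$$

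By Markov's inequality, $\log B$ exceeds the right side by more than $\eta n$ with probability at most $e^{-t\eta n}$.

**Step 2: The dependence between $Y$ and $Z$.** We claim that

$$\textstyle S\le tr\sum_ew_e+\eta n\quad\text{w.o.p.} \tag{13}$$

Under A2, the bounds on $g$ give $S\le Cp|Y|+Cp^2\sum_e(1+w_e)$. This proves (13), because $p|Y|+p^2N=O(d^2)=o(n)$ w.o.p. and $p^2=o(r)$.

Under A3, first fix a deterministic matrix $R$, and put $x_e=c_eg_e/p\ge-2/t$. Then

$$\log\mathbb E(e^{S/p}\mid\sigma)\le\sum_e\bar Y_e(e^{-x_e}-1+x_e)\le Cp\sum_e\min(g_e^2,|g_e|)\le\frac{tr}p\sum_ew_e.$$

So (13), with $\eta/2$ in place of $\eta$, fails for this $R$ with probability at most $e^{-\eta n/(2p)}$.

For any fixed $b$, the matrices allowed by A3 have an entrywise $n^{-b}$-net of size $e^{O(n\log n)}$. To obtain one, round a rank-$k$ factorization and keep one allowed matrix from each cell. Since $g$ is $t$-Hölder, moving to the nearest net point changes both sides of (13) by $o(1)$ when $b$ is large. As $\log n=o(1/p)$, a union bound over the net proves (13).

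**Step 3: Reduction to a quadratic.** Let $a=a(Y)\in\mathbb R^N$ have entries $O(\theta)$. Steps 1 and 2 give, w.o.p.,

$$\log B+r\langle a,u\rangle\le2\eta n+r\sum_e\{\theta H_eg_e+a_eu_e-(1-t)w_e\}.$$

By (12), the terms with $|u_e|>\varepsilon$ are nonpositive. In the remaining terms, write $u_e=g_e+w_e$ and use (12) again. With $v_e=g_e\mathbf 1\{|u_e|\le\varepsilon\}$, we obtain

$$\log B+r\langle a,u\rangle\le2\eta n+r\langle\theta H+a,v\rangle-\tfrac12(1-3t)r\|v\|^2. \tag{14}$$

**Step 4: General rules.** Take $a=0$, apply Lemma 3(a), and maximize over $\|v\|$. Then, w.o.p.,

$$\log B\le2\eta n+\frac{r\theta^2N(\rho+\eta)^2}{2(1-3t)}.$$

Since $r\theta^2N\sim\gamma\lambda n/2$, the right side is $n\{\gamma\lambda F'(s)+O(\eta+t)\}$. This proves Theorem 1(a).

**Step 5: Degree-matching rules.** Put

$$\delta'=\delta/\kappa,\qquad\xi_i'=\frac{D_i(Y)-\delta'}{\sqrt{\delta'}},\qquad b_i=[\xi_i']_L,\qquad a_{ij}=\frac{b_i+b_j}{\sqrt{\delta'}}.$$

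For large fixed $L$, Lemma 1 gives $|\sum_ib_i^2-n|\le\eta n$ and $|\sum_ib_i|\le\eta n$ w.o.p. On this event, by (3),

$$r\langle a,u\rangle=\kappa\sum_ib_i\xi_i'+o(n)\ge\kappa n(1-2\eta),$$

$$r\|a\|^2=\frac\kappa{n-1}\Big\{(n-2)\sum_ib_i^2+\Big(\sum_ib_i\Big)^2\Big\}=\kappa n\{1+O(\eta)\}.$$

Also $\langle H,a\rangle=\sum_ib_iH_{i+}/\sqrt{\delta'}$, so (5) gives $|\langle H,a\rangle|\le\eta\sqrt N\|a\|$ w.o.p.

Write $v=xa/\|a\|+v^\perp$ with $v^\perp$ orthogonal to $a$. Lemma 3(a), applied to $v^\perp$, gives

$$\langle\theta H+a,v\rangle\le|x|(\|a\|+\eta\theta\sqrt N)+\theta(\rho+\eta)\sqrt N\|v^\perp\|.$$

Maximizing over $x$ and $\|v^\perp\|$ bounds the right side of (14) by $n\{\kappa/2+\gamma\lambda F'(s)+O(\eta+t)\}$. Subtracting $r\langle a,u\rangle$ proves Theorem 2. ∎

## S5 Proofs of Theorem 1(b) and Proposition 1

*Theorem 1(b).* Here $u=\theta V$ with $V_e=\mathbb E(H_e\mid Y)$. Given $(Y,\sigma)$, the variance of $\log B$ is $O(n)$. The last term of (4) contributes $O_p(d^2)=o_p(n)$ to its conditional mean. Expanding the logarithm gives

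$$\log B=r\theta^2NX+o_p(n),\qquad X=N^{-1}\{\langle V,H\rangle-\|V\|^2/2\}.$$

The variable $X$ is bounded. By Lemma 3, its mean tends to $\rho^2/2$, and $X\le(\rho+\eta)^2/2$ w.o.p. for every $\eta>0$. Hence

$$X\to\rho^2/2\quad\text{in probability}. \tag{15}$$

So $n^{-1}\log B\to\gamma\lambda F'(s)$, while $T/n\to\tau$ by Section S2. ∎

*Proposition 1.* If $P$ is in the null, so is $\gamma P$. Therefore $E\le\mathcal L(R\mid Z)/\mathcal L(\gamma P\mid Z)$. Fix $\omega$ and sum over $Z$ to get

$$\mathbb EE\le\sum_y\prod_em_e(y_e,R_e(y)),$$

where $m_e(1,x)=(1-\gamma)P_ee^{\gamma P_e-x}$ and $m_e(0,x)=(1-P_e+x)e^{\gamma P_e-x}$. For $x\ge0$,

$$(1-P_e+x)e^{-x}\le1-\frac{P_e}{1+x}\le1-P_e+P_ex.$$

Bound each factor by its supremum over $x\in[0,2\gamma p]$ and then sum over $y$:

$$\mathbb EE\le\prod_ee^{\gamma P_e}\{1-\gamma P_e(1-2p)\}.$$

By $\log(1-x)\le-x-x^2/2$, the logarithm of each factor is at most

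$$2p\gamma P_e-\tfrac12(\gamma P_e)^2(1-2p)^2\le\frac{2p^2}{(1-2p)^2}\le4p^2.$$

Finally, $4Np^2\le2d^2$. ∎

## S6 Proofs of Theorem 3(a) and Corollary 2

Let $\mathbb E_0$ denote expectation under $\mathrm{ER}(p)$.

**Lemma 4.** *Under A2 and for the CL null, uniformly over rules,*

$$\mathbb E_0\big[E\,\mathbf 1\{|A|\le2Np\}\big]\le2^{-n/2+o(n)}.$$

### Main proof

The same bound holds for $\bar E_M$, for any $M\le\infty$. After a change of measure, it bounds the mean of $\bar E_M\mathbf 1\{|A|\le2Np\}/\Lambda_\lambda(A)$ under (1). Markov's inequality and (6) prove Theorem 3(a).

Adding a clique on $k\le\sqrt{n/(2\log n)}$ nodes gives a density of at most $p^{-\binom k2}\le e^{n/4}$ with respect to $\mathrm{ER}(p)$. The event $|A|\le2Np$ still has probability tending to 1. Since $\frac14<\frac12\log2$, Markov's inequality proves Corollary 2. ∎

### Proof of Lemma 4

**Reduction to independent edges.** By (4), whenever $|Y|+|z|\le2Np$,

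$$\mathbb P_0(Z=z\mid Y)\le e^{O(d^2)}\mathcal L(r\mid z).$$

Condition on $(Y,\omega)$ and put $\pi_e=R_e/(1+R_e)$. The conditional expectation to be bounded is at most

$$e^{O(d^2)}\prod_e(1+R_e)e^{-R_e}\ \cdot\ \mathbb E_\pi\big[e^{-T}\mathbf 1\{|Z|\le2Np\}\big],$$

where under $\mathbb E_\pi$ the $Z_e$ are independent $\mathsf{Bernoulli}(\pi_e)$ variables.

Since $(1+R_e)e^{-R_e}\le e^{-\pi_e^2/2}$, we are done if $\sum_e\pi_e^2>n$. By a Chernoff bound, we are also done if $\sum_e\pi_e>4Np$. So assume

$$\textstyle\sum_e\pi_e^2\le n,\qquad\sum_e\pi_e\le4Np. \tag{16}$$

Fix a small $\eta>0$ and then a much smaller $\varepsilon>0$. By Lemma 2(a), at the cost of a factor $|\mathcal T|e^{\varepsilon n}$, it suffices to bound $\mathbb E_\pi\Phi(\xi)$ for each $t\in\mathcal T$, where

$$\Phi(x)=\prod_i\big(\varepsilon+e^{-(x_i-t)^2/2}\big)\le2^n.$$

**Many small degrees.** Suppose a set $I$ of more than $\eta n$ nodes has expected degrees at most $(1-\eta)\delta$. Outside an event of probability $e^{-cnd}$, their total degree is at most $(1-\eta/2)\delta|I|$. Then at least $\eta|I|/4$ of them have degree at most $(1-\eta/4)\delta$. Each such node contributes a factor of at most $2\varepsilon$ to $\Phi$. Thus, for small $\varepsilon$,

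$$\mathbb E_\pi\Phi\le2^n\big(e^{-cnd}+\varepsilon^{\eta^2n/4}\big)\le e^{-n}.$$

We may therefore assume that no such set exists. Let $\Sigma$ be the covariance matrix of $\xi$, so that $\Sigma_{ii}=\sum_{j\ne i}\pi_{ij}(1-\pi_{ij})/\delta$. By (16), only $o(n)$ nodes have $\sum_j\pi_{ij}^2>\eta\delta$. Hence $\Sigma_{ii}\ge1-2\eta$ for at least $(1-2\eta)n$ nodes.

**Gaussian replacement.** We use Lindeberg's method (see Chatterjee, 2006) with multiplicative errors. The variable $(Z_{ij}-\pi_{ij})/\sqrt\delta$ enters only coordinates $i$ and $j$ of $\xi$. Fix all the other variables and view $\Phi$ as a function $f$ of this one. Because $\varphi_\varepsilon$ and its derivatives are bounded, $f\ge f(0)/C$ and $|f'''|\le Cf(0)$ everywhere.

Replacing the variable by a centered Gaussian of the same variance therefore multiplies the expectation by $1+O(\pi_{ij}\delta^{-3/2})$. Doing so for every pair and using (16),

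$$\mathbb E_\pi\Phi(\xi)\le e^{O(n/\sqrt\delta)}\,\mathbb E\Phi(X),\qquad X\sim\mathsf N(\mathbb E_\pi\xi,\Sigma).$$

**Removing correlations.** Write $\Sigma=\Delta+\Omega_+-\Omega_-$. Here $\Delta$ is the diagonal of $\Sigma$, and $\Omega_\pm$ are the positive and negative spectral parts of $\Sigma-\Delta$. By (16), the squared Frobenius norm of $\Sigma-\Delta$ is at most $2n/\delta^2$. Hence $\operatorname{tr}\Omega_-\le\sqrt2\,n/\delta$.

Let $U\sim\mathsf N(0,\Omega_-)$ be independent of $X$, so that $\mathbb E\sum_i|U_i|=o(n)$. Since $\Phi(X+U)\ge\Phi(X)e^{-C\sum_i|U_i|}$, Jensen's inequality gives $\mathbb E\Phi(X)\le e^{o(n)}\mathbb E\Phi(X+U)$.

The vector $X+U$ has covariance $\Delta+\Omega_+$. It is thus distributed as a $\mathsf N(0,\Delta)$ vector plus an independent shift. Conditioning on the shift and using $\sup_y\mathbb Ee^{-(y+\sqrt v\zeta)^2/2}=(1+v)^{-1/2}$,

$$\mathbb E\Phi(X+U)\le\prod_i\{\varepsilon+(1+\Sigma_{ii})^{-1/2}\}\le(1+\varepsilon)^n\{\varepsilon+(2-2\eta)^{-1/2}\}^{(1-2\eta)n}.$$

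Let $n\to\infty$, then $\varepsilon\downarrow0$, and then $\eta\downarrow0$. ∎

## S7 Proof of Theorem 3(b)

### Main proof

The rule ignores $Y$. It draws an independent copy $\sigma'$ of the labels and returns

$$R_{ij}=p\{\gamma+\theta H(\sigma_i',\sigma_j')\}\in[0,2\gamma p].$$

Let $J(A,\sigma)\le1$ be the mean of $e^{-T}$ when each edge $e$ of $A$ is sent to $Z$ independently with probability $\gamma_e=(\gamma+\theta H_e)/(1+\theta H_e)$. Write $H'_{ij}=H(\sigma_i',\sigma_j')$. Summing over splits,

$$\mathbb E(E\mid A,\sigma')=J(A,\sigma')\prod_e(1+\theta H_e')^{A_e}e^{-p\theta H_e'}.$$

When $|A|\le2Np$, the product is within a factor $e^{O(d^2)}$ of the Bernoulli likelihood ratio of the labels $\sigma'$ against $\mathrm{ER}(p)$, uniformly in $\sigma'$. Averaging over $\sigma'$ and using Bayes' formula,

$$\log\bar E_\infty=\log\Lambda_\lambda(A)-X+O(d^2),\qquad X=-\log\mathbb E\{J(A,\sigma)\mid A\}\ge0. \tag{17}$$

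**Lemma 5.** $\ \limsup_nn^{-1}\mathbb E\{-\log J(A,\sigma)\}\le\dfrac{\log2}{2(1-\gamma)}$.

By Jensen's inequality, the same bound holds for $\mathbb EX/n$. By (6), (17) and Theorem 3(a), the negative part of $X/n-\frac12\log2$ tends to 0 in probability. It is also bounded. Consequently,

$$\limsup_n\mathbb E\big(X/n-\tfrac12\log2\big)^+\le\tfrac12\kappa\log2.$$

The right side tends to 0 with $\gamma$. Markov's inequality, (6) and (17) complete the proof. ∎

### Proof of Lemma 5

Given $(A,\sigma)$, the Gibbs variational inequality bounds $-\log J$ by the mean of $T$ under any other law of the split, plus the divergence of that law from the product law $(\gamma_e)$. In the spirit of Boué and Dupuis (1998), we choose a law that steers the degrees of $Z$ towards $\delta$.

**The steered split.** Fix an integer $m$ and assign each edge of $A$ an independent uniform round in $\{1,\dots,m\}$. We apply the Gibbs inequality conditionally on these assignments. Let

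$$x_i^k=\delta^{-1/2}\{(\text{number of $Z$-edges at $i$ from rounds}\le k)-k\delta/m\},$$

so that $x^0=0$ and $x^m=\xi$. Put $\beta_k=1/(2-k/m)$. In round $k+1$, set $a_i=[-\beta_kx_i^k]_{\delta^{1/4}}$, with average $\bar a$. Send each edge $e=\{i,j\}$ of that round to $Z$ independently with probability

$$\gamma_e\{1+(a_i+a_j)/\sqrt\delta\}=\gamma+o(1).$$

All expectations below include the randomness of $(A,\sigma)$ and of the rounds, so the nodes are exchangeable.

**The degrees.** Condition on $\sigma$ and on the edges and allocations of the first $k$ rounds. Each pair not yet seen as an edge becomes a $Z$-edge of round $k+1$ independently, with probability

$$\frac rm\Big(1+\frac{\theta H_{ij}}\gamma\Big)\Big(1+\frac{a_i+a_j}{\sqrt\delta}\Big)\{1+O(p)\}.$$

The increment $x_i^{k+1}-x_i^k$ therefore has conditional mean

$$\frac{a_i+\bar a}m+O\Big(\frac{|H_{i+}|}n+\theta\delta^{1/4}+p\sqrt\delta+\frac{pD_i(A)}{\sqrt\delta}\Big),$$

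and the error term tends to 0 in $L^4$. Its conditional variance is at most $(1+o(1))/m$, and its conditional fourth central moment is $O(1)$. The average increment over $i$ has conditional variance $O(1/n)$.

Induction on $k$ now gives three facts. First, $\mathbb E(x_i^k)^4=O(1)$, so clipping changes $a_i$ by $o(1)$ in $L^2$. Second, the average of the $x_i^k$, and hence $\bar a$, tends to 0 in $L^2$. Third, the numbers $v_k=\limsup_n\mathbb E(x_i^k)^2$ satisfy $v_0=0$ and

$$v_{k+1}\le(1-\beta_k/m)^2v_k+1/m. \tag{18}$$

By (7), $\mathbb ET\le nv_m/2+o(n)$.

**The cost of steering.** By the chain rule, an edge $\{i,j\}$ of round $k+1$ adds

$$(1+o(1))\,\frac{\gamma(a_i+a_j)^2}{2\delta(1-\gamma)}$$

to the divergence. Given the earlier rounds, a pair is such an edge with probability at most $(1+o(1))p/m$. Also $\sum_{i<j}(a_i+a_j)^2\le n\sum_ia_i^2+n^2\bar a^2$. The expected cost of the round is thus at most $n\beta_k^2v_k/\{2m(1-\gamma)\}+o(n)$. Altogether,

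$$\limsup_n\frac{\mathbb E(-\log J)}n\le\frac1{2(1-\gamma)}\Big(v_m+\frac1m\sum_{k=0}^{m-1}\beta_k^2v_k\Big).$$

The weights satisfy $\beta_{k+1}(1-\beta_k/m)^2+\beta_k^2/m=\beta_k$. Multiplying (18) by $\beta_{k+1}$ therefore gives

$$\beta_{k+1}v_{k+1}+\beta_k^2v_k/m\le\beta_kv_k+\beta_{k+1}/m.$$

Summing over $k$ and using $\beta_m=1$ bounds the bracket above by $m^{-1}\sum_{k=1}^m\beta_k$. This tends to $\int_0^1(2-y)^{-1}dy=\log2$ as $m\to\infty$. ∎

## S8 Proof of Proposition 2

Choose $\gamma$ so that $F$ is differentiable at $s=(1-\gamma)\lambda$ and $F'(s)>0$. Let $V=V(Y)$ be the matrix of Section S5, with zero diagonal. Put $U=\Pi V\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Then $U$ has bounded entries and zero row sums. Reject when

$$\textstyle\sum_i|D_i(A)-d|\le2n\sqrt d\qquad\text{and}\qquad\langle U,Z\rangle\ge nd^{1/4}.$$

For any probability matrix $P$, (4) gives

$$\textstyle\mathbb E|\langle U,Z-\gamma P\rangle|\le C\sum_eP_e^2+C(\sum_eP_e)^{1/2}. \tag{19}$$

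**Power.** Under (1), the first condition holds w.o.p. by Lemma 1, and the right side of (19) is $o(n)$. The entries of $U-V$ have the form $y_i+y_j$ with bounded $y_i$. So (5) and (15) give $\langle U,H\rangle\ge N\{2F'(s)-o_p(1)\}$. Also $\sum_eU_e=-\frac12\operatorname{tr}U=O(n)$. Hence $\langle U,Z\rangle\ge cn\sqrt d$ with probability tending to 1.

**Size.** Let $P_{ij}=\psi_i\psi_j$ and $\mu=\sum_i|\mathbb ED_i-d|$, where $D_i=D_i(A)$.

Suppose $\mu>4n\sqrt d$. The sum $\sum_i\operatorname{sign}(\mathbb ED_i-d)(D_i-d)$ has mean $\mu$ and variance at most $2(nd+\mu)$. By Chebyshev's inequality, the first condition holds with probability at most $8(nd+\mu)/\mu^2=O(1/n)$.

Otherwise, put $\Psi=\sum_i\psi_i$. Then $\Psi^2\ge\sum_i\mathbb ED_i\ge nd/2$ and $\psi_i\Psi=\mathbb ED_i+\psi_i^2$. Therefore

$$\sum_i|\psi_i-d/\Psi|\le\frac{\mu+n}\Psi=O(\sqrt n),\qquad\sum_i\psi_i^2\le d+O(\sqrt n)=O(\sqrt n).$$

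Since $U\mathbf 1=0$ and $U$ has bounded entries, the first bound gives $\langle U,P\rangle=O(n)$. The second bound and $\sum_eP_e=O(nd)$ make the right side of (19) $O(n)$. So $\mathbb E|\langle U,Z\rangle|=O(n)$, and the rejection probability is $O(d^{-1/4})$ uniformly in $\psi$. ∎
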